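# Exact Sampling of Determinantal Point Processes Requires Memory for Half of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual exact samplers of a discrete determinantal point process (DPP) produce the points one at a time, and each decision depends on all the points accepted so far. We ask how much of this information has to be kept. For a uniformly random complex projection kernel of rank $n$ on $N$ items, with $N/n\to\infty$ and $\log N=o(n)$, we prove that the best sequential sampler has $\binom Nn^{1/2+o(1)}$ memory states. This many states suffice for every law on $n$-subsets, so the determinantal structure gives no saving at leading order. The lower bound allows arbitrary preprocessing, any order of output and an exponentially small error.

*Keywords:* Determinantal point processes; Exact sampling; Sequential thinning; Memory; Nonnegative rank

*Mathematics Subject Classification:* Primary 60G55; Secondary 68Q17, 68U20

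---

Determinantal point processes are tractable because conditioning them only changes their kernel. The spectral algorithm of Hough et al. [10] uses this fact to draw the points one by one. Launay, Galerne and Desolneux [14] use it to scan the ground set without computing eigenvectors: a Bernoulli process proposes points, and a sequential thinning accepts or rejects them. The Bernoulli process needs no memory. The thinning carries the set of accepted points, together with Cholesky factors that are functions of this set. Can an exact sampler forget most of what it has accepted?

Linear algebra suggests that it can. Take a projection DPP with $n$ points and cut the ground set in two. The matrix of joint probabilities of the two parts of the sample has rank at most $4^n$, however large $N$ is. The two parts therefore share at most $2n$ bits of information, while the sample can carry about $n\log_2(N/n)$ bits. Some DPPs do allow a compression of this order. The Aldous–Broder walk [1] outputs a uniform spanning tree with $n$ edges while remembering only its position and the set of visited vertices.

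The closest earlier results concern circuits with nonnegative coefficients. Jerrum and Snir [12] and Martens and Medabalimi [16] proved lower bounds $e^{\Omega(n)}$ for spanning trees of the complete graph, and Chattopadhyay et al. [6] did so for expanders. Zhang, Holtzen and Van den Broeck [21] stated the consequence for DPPs and obtained further exponential bounds for deterministic circuits. Cavalar et al. [4] proved a bound $(N/n)^{\Omega(n)}$ for a polynomial that is not a DPP generating function. In [4, 5] they also studied polynomials of squared minors, through the pattern of minors that vanish. For $n=2$, our question concerns the nonnegative rank of distance matrices, studied by Shitov [18]. We know of no earlier bound of the form $\binom Nn^{c}$ for a DPP with $n$ and $N/n$ both large.

This paper shows that a typical projection DPP allows no compression, and finds the exact exponent. After $k$ points, the sampler must hold as much information as the list of the $k$ points already produced, or as the list of the $n-k$ points still to come. Rank arguments cannot prove this, and no minor of our kernel vanishes. We use instead a separating test function, as in the theory of nonnegative rank [17], and the decomposition of a distribution into spread pieces from [2, 8]. The main difficulty is that a memory state may tie the points together in an arbitrary way, for instance by storing an error-correcting checksum. We control these ties with Bourgain's junta theorem [3], after choosing a sampling rate at which thresholds are coarse, an idea due to Friedgut [7].

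Section 1 defines the samplers and states the result. Section 2 gives concentration estimates for polynomials with antisymmetric coefficients, and Section 3 introduces the test function. Section 4 shows that products of spread laws are almost orthogonal to it. Section 5 completes the proof and derives two consequences. The quoted tools are stated in the appendix.

## 1. DPPs and the Memory of a Sequential Sampler

Let $\mathcal Y=\{1,\dots,N\}$ be the ground set. We write $[n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Let $g_1,\dots,g_N$ be independent standard complex Gaussian vectors in $\mathbb C^n$, with $\mathbb E\,g_ig_i^*=I$, and set
$$K(i,j)=g_i^*\Big(\sum_{l\in\mathcal Y}g_lg_l^*\Big)^{-1}g_j .$$
This is a uniformly random orthogonal projection of rank $n$, the complex form of model (d) in [14, Section 4.1]. The law of the associated DPP is $\mu(U)=\det K_U$ for $|U|=n$. All limits are taken with
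$$n\to\infty,\qquad \ell:=\log(N/n)\to\infty,\qquad \log N=o(n).$$
"With high probability" refers to the vectors $g_i$. We often use $\binom Nj\le e^{j\ell+n}$ and $\log\binom Nn=n\ell+O(n)$.

A *sequential sampler* is a random sequence $W_0,(y_1,W_1),\dots,(y_n,W_n)$ with two properties. The items $y_1,\dots,y_n$ are almost surely distinct, and the law of $(y_k,W_k)$ given the past depends only on $k$ and $W_{k-1}$. Its output is $\{y_1,\dots,y_n\}$, and $M_k$ is the number of possible values of the memory state $W_k$.

The transition probabilities may depend on $K$ in any way. The definition thus covers every algorithm that writes its points, in any order, on an output that it cannot read back. The three algorithms of [14] can be run with $W_k=\{y_1,\dots,y_k\}$, the Bernoulli variables being drawn during the scan. They then have $M_k\le\binom Nk$.

**Proposition 1 (A sampler for any law).** *Every law on $n$-subsets of $\mathcal Y$ has an exact sequential sampler with $M_k\le\binom N{\min(k,n-k)}$ for all $k$.*

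*Proof.* Output the points in increasing order. For $k\le n/2$, store the points already produced. At the next step, draw all the remaining points from their conditional law. From then on, store those that have not yet been produced. ∎

**Theorem 1 (Memory of a DPP sampler).** *Fix $\varepsilon>0$. With high probability, every sequential sampler whose output law is within total variation distance $e^{-\varepsilon n}$ of $\mu$ satisfies*
$$\log M_k\ \ge\ \big(\min(k,n-k)-\varepsilon n\big)\log(N/n)\qquad\text{for all }k .$$

The smallest possible value of $\max_kM_k$ for an exact sampler is therefore $\binom Nn^{1/2+o(1)}$. During the first half of the run, storing all accepted points is optimal up to $o(n\ell)$ bits.

## 2. Alternating Polynomials

### 2.1. Contractions

Put $H_i=g_ig_i^*-I$. Its entries are centered and orthonormal in $L^2$. Hence the monomials
$$H_R(\sigma,\sigma')=\prod_{i\in R}H_i(\sigma(i),\sigma'(i)),\qquad R\subset\mathcal Y,\quad\sigma,\sigma':R\to[n],$$
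are orthonormal. We consider polynomials $P=\sum c(R,\sigma,\sigma')H_R(\sigma,\sigma')$ with coefficients in a Hilbert space $\mathcal H$, so that $\|P\|_2^2:=\mathbb E\|P\|^2=\sum\|c\|^2$. We call $P$ *alternating in $S\subset\mathcal Y$* if composing either $\sigma$ or $\sigma'$ with a permutation of $R\cap S$ multiplies $c$ by the signature of that permutation.

Let $\mathcal F_a$ be the space of arrays $\xi(s_1,\dots,s_a;t_1,\dots,t_a)$, with indices in $[n]$, that are antisymmetric in the row indices $s$ and in the column indices $t$. It carries the Euclidean norm. The space $\mathcal F=\bigoplus_{a=0}^n\mathcal F_a$ has dimension at most $4^n$. A matrix $H$ defines the contraction
$$\partial(H)\xi=\sum_{s,t}H(s,t)\,\xi(s,\cdot\,;t,\cdot),$$
which maps $\mathcal F_a$ to $\mathcal F_{a-1}$ and vanishes on $\mathcal F_0=\mathbb C$. Contractions commute. We write $\partial_i=\partial(H_i)$ and $\partial_R=\prod_{i\in R}\partial_i$. A polynomial that is alternating in the set of all its variables has the form $\sum_R\partial_R\xi_R$, with $\xi_R\in\mathcal F_{|R|}\otimes\mathcal H$.

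By antisymmetry, the entries with $s_1=t_1=1$ carry at most a fraction $a^{-2}$ of $\|\xi\|^2$. This is the Pauli exclusion principle. The singular value decomposition then gives $\|\partial(H)\xi\|\le\|H\|_1\|\xi\|/a$ on $\mathcal F_a$, where $\|H\|_1$ is the trace norm. For $\beta\in(0,1)$, define the Hilbert norm
$$|\xi|_\beta^2=\sum_a\|\xi_a\|^2\prod_{j=1}^a\max(1,\beta n/j)^2 .$$
On $\mathcal F\otimes\mathcal H$ it satisfies
$$\|\xi\|\le|\xi|_\beta\le e^{\beta n}\|\xi\|,\qquad|\partial(H)\xi|_\beta\le\frac{\|H\|_1}{\beta n}|\xi|_\beta,\qquad\mathbb E|u+\partial_iv|_\beta^2\le|u|_\beta^2+|v|_\beta^2.\tag{1}$$

Let $\mathcal G$ be the event that $\|g_i\|^2\le2n$ for all $i$. It has high probability, and on it $\|H_i\|_1\le3n$. We say that the item $i$ is *bad* for a pair $(u,v)$ of elements of $\mathcal F\otimes\mathcal H$ if $\|g_i\|^2\le2n$ and
$$|u+\partial_iv|_\beta^2>(1+\beta)\big(|u|_\beta^2+|v|_\beta^2\big).$$

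**Lemma 1 (Bad items are rare).** *There are $c>0$ and an integer $\Lambda$, depending only on $\beta$, such that for large $n$:*

1. *a given item is bad for a given pair with probability at most $e^{-cn}$;*
2. *with high probability, every pair has fewer than $\Lambda n$ bad items.*

*Proof.* Equip $\mathcal F\oplus\mathcal F$ with the norm induced by $|\cdot|_\beta$. Let $Q(x)$ be the positive operator whose quadratic form is $|u+\partial(xx^*-I)v|_\beta^2$, and let $\bar x$ be the projection of $x$ on the ball of radius $\sqrt{2n}$. By (1),
$$\|Q(\bar x)\|\le L_\beta:=1+9/\beta^2,\qquad\mathbb EQ(\bar g_1)\preceq(1+o(1))I .$$
Since $\|xx^*-yy^*\|_1\le2\sqrt{2n}\,\|x-y\|$ on the ball, the map $x\mapsto Q(\bar x)$ is $O_\beta(n^{-1/2})$-Lipschitz in operator norm.

Put $r=\Lambda n$, and let $T$ be the largest eigenvalue of the average of $r$ independent copies of $Q(\bar g_1)$. The matrix Hoeffding inequality gives
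$$\mathbb P(T\ge1+2\beta/3)\le2\cdot4^n\exp\big(-r\beta^2/(72L_\beta^2)\big),$$
which is less than $1/2$ for large $\Lambda$. Moreover, $T$ is an $O_\beta((nr)^{-1/2})$-Lipschitz function of the $r$ vectors. Gaussian concentration gives $\mathbb P(T>1+\beta)\le e^{-cnr}$.

If $r$ items are bad for the same pair, then $T>1+\beta$ for their vectors, whatever $\mathcal H$ is. For a fixed pair, these $r$ events are independent, which proves the first claim. A union bound over at most $N^r$ sets of items proves the second. ∎

### 2.2. A Pointwise Bound

**Lemma 2 (Alternating polynomials are never large).** *For every $\delta>0$ there is $c>0$ with the following property for large $n$. Let $P$ involve at most $n$ of the vectors, split into at most three groups, and be alternating in each group. Then*
$$\mathbb P\big(\mathcal G\cap\{\|P\|>e^{\delta n}\|P\|_2\}\big)\le e^{-cn^2}.$$

*Proof.* Suppose first that there is one group. Give $P=\sum\partial_R\xi_R$ the squared size $\sum|\xi_R|_\beta^2$, which is at most $e^{2\beta n}\|P\|_2^2$. Substitute the vectors one at a time. Substituting $g_i$ replaces the coefficients by $u+\partial_iv$, where $u=(\xi_R)_{R\not\ni i}$ and $v=(\xi_{R\cup\{i\}})_{R\not\ni i}$. After the last substitution, the size is $\|P\|$.

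On $\mathcal G$, a bad step multiplies the squared size by at most $L_\beta$, and any other step multiplies it by at most $1+\beta$. Choose $\beta$, and then $\theta>0$, so that $e^{2\beta}(1+\beta)L_\beta^\theta\le e^{2\delta}$. By Lemma 1, more than $\theta n$ steps are bad with probability at most $2^ne^{-c\theta n^2}$. This proves the case of one group.

For several groups, view $P$ as a polynomial in the first group with values in the $L^2$ space of the others. Apply the preceding case with $\delta/3$, condition on the first group, and repeat. ∎

By a union bound, the estimate holds with high probability for all members of any fixed family of $e^{O(n\log N)}$ polynomials. This is where $\log N=o(n)$ is needed.

## 3. A Test Function for the DPP

For $|R|\le n$, let $f_R=\det(g_i^*g_j)_{i,j\in R}/(n)_{|R|}$. By Gram–Schmidt orthogonalization, $f_R$ is a product of independent variables $\Gamma_j/j$ for $n-|R|<j\le n$, where $\Gamma_j$ is a Gamma variable of shape $j$. Averaging $f_R$ over $g_i$ gives $f_{R\setminus\{i\}}$. The Cauchy–Binet formula shows that $\mu(U)$ is proportional to $f_U$.

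Fix $\rho\in(0,1/2)$ and put $m=\lfloor\rho n\rfloor$. Our test function is the component of degree $m$ in the Hoeffding decomposition of $f_U$:
$$\Psi(U)=\sum_{\substack{R\subset U\\|R|=m}}\ \sum_{R'\subset R}(-1)^{|R\setminus R'|}f_{R'}=\frac1{(n)_m}\sum_{\substack{R\subset U\\|R|=m}}\ \sum_{\sigma,\sigma'}\operatorname{sgn}(\sigma^{-1}\sigma')\,H_R(\sigma,\sigma').\tag{2}$$
The last sum runs over pairs of injections $R\to[n]$ with the same image. To check the equality, note that this sum equals $(n)_mf_R$ when each $H_i$ is replaced by $g_ig_i^*$, and that replacing $g_ig_i^*$ by $I$ amounts to averaging over $g_i$.

The polynomial $\Psi(U)$ is real and alternating in $U$, and it has $(n)_m^2$ terms. Thus $\|\Psi(U)\|_2=1$, and the squared norm of a partial sum is the proportion of terms that it contains.

**Proposition 2 (The DPP is correlated with $\Psi$).** *With high probability,*
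$$\sum_U\mu(U)\Psi(U)\ge\frac12\qquad\text{and}\qquad\max_U\mu(U)\le e^{-n\ell+O(n)}.$$

*Proof.* Let $A_0$ and $A_1$ be the averages of $f_U$ and $f_U\Psi(U)$ over all $n$-sets $U$. We show that both tend to $1$ in probability. This suffices, because $\mu(U)=f_U/(\binom NnA_0)$ and $f_U\le(2n)^n/n!$ on $\mathcal G$.

Let $D,R\subset U$, with $d=|D|$, $r=|R\cap D|$ and $t=|R\setminus D|$. Write $g_D=(g_i)_{i\in D}$. We claim that
$$\mathbb E[f_Uf_R\mid g_D]=f_Df_{R\cap D}\,\frac{n-r+1}{n-r+1-t}.\tag{3}$$
First replace $f_U$ by its conditional mean $f_{D\cup R}$. Then add the vectors of $R\setminus D$ one at a time to both $D$ and $R\cap D$. After $j$ additions, put $a=n-d-j$ and $b=n-r-j$. The next addition multiplies the two factors by $\Gamma_a/a$ and $(\Gamma_a+\Gamma'_{b-a})/b$, where the two Gamma variables are independent. The mean of this product is $(b+1)/b$, and (3) follows by telescoping.

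Insert (3) in (2), and use the identity $\sum_j(-1)^{t-j}\binom tj\frac{b+1}{b+1-j}=\binom bt^{-1}$. This gives
$$\mathbb E[f_U\Psi(U)\mid g_D]=f_D\sum_{R_0\subset R_1\subset D}(-1)^{|R_1\setminus R_0|}f_{R_0}\frac{\binom{n-d}t}{\binom{n-|R_0|}t},\qquad t=m-|R_1|,$$
where terms with $t\notin[0,n-d]$ are omitted. Jensen's inequality and the moments of Gamma variables give
$$\|f_Df_{R_0}\|_2\le\|f_D\|_4^2\le\Big(\frac{n+1}{n-d+1}\Big)^3 .$$
So the conditional mean has $L^2$ norm $e^{O(n)}$ for every $d$.

Suppose now that $d\le m$, and put $j=d-|R_0|$. The ratio of binomial coefficients equals $(n-m+|R_1\setminus R_0|)_j/(n-d+j)_j$. The sum over $R_1$ is a finite difference of order $j$ of a polynomial of degree $j$. Hence
$$\mathbb E[f_U\Psi(U)\mid g_D]=f_D\sum_{R_0\subset D}(-1)^jf_{R_0}\binom{n-d+j}j^{-1}.$$
Taking $d=0$ gives $\mathbb EA_1=1$. For $d\le m$, the $L^2$ norm is at most $\frac{n-d}{n-2d}\big(\frac{n+1}{n-d+1}\big)^3$.

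Finally, $\mathbb EA_1^2$ is the mean of the squared norm when $d$ is the size of the intersection of two independent uniform $n$-sets. For every fixed $\theta>0$, we have $d\ge\theta n$ with probability at most $2^ne^{-\theta n\ell}$. Therefore $\mathbb EA_1^2\to1$. The same argument applies to $A_0$, for which the squared norm is $\|f_D\|_2^2=(n+1)/(n-d+1)$. ∎

## 4. Products of Spread Laws

Fix $\eta\in(0,1/2)$. In this section, $\mathrm P$ and $\mathrm E$ refer to auxiliary randomness, the vectors $g_i$ being fixed. A random set $X$ of deterministic size is *spread* if $\mathrm P(R\subset X)\le e^{-\eta\ell|R|}$ for all $R$. We will show that $\Psi$ has a negligible mean on the union of a fixed set and two independent large spread sets.

### 4.1. Subsamples of a Spread Set

Suppose that every finite sequence $\mathbf y$ of items is assigned a *forbidden set* $Z(\mathbf y)\subset\mathcal Y$. A sequence $(y_1,\dots,y_j)$ is *safe* if $y_i\notin Z(y_1,\dots,y_{i-1})$ for all $i$. We want a subsample of a spread set to become safe after few deletions. It is essential that almost all the deletions follow a rule with a short description, so that Lemma 2 can be applied to every such rule.

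Give each index $i\in[k]$ an independent label $\omega_i$ made of $s$ fair bits, read as a multiple of $2^{-s}$ in $[0,1)$. For a multiple $p$ of $2^{-s}$, the set $B(\omega)=\{i:\omega_i<p\}$ is a Bernoulli subsample of rate $p$. A *$J$-local rule* is a map $\omega\mapsto\Delta(\omega)\subset[k]$ such that each event $\{i\in\Delta\}$ depends on at most $J$ labels. For fixed $s$ and $J$, and $k\le n$, there are $e^{O(n\log n)}$ such rules.

**Lemma 3 (Local deletion).** *Let $p_0\le\eta/6$ be a power of $1/2$, let $\tau\in(0,1)$, and put $\theta=128p_0/\eta^2$. There are $s,J$ and $c_0>0$, depending only on $\eta,p_0,\tau$, such that the following holds for all constants $A,\Lambda$ and large $n$.*

*Let $X$ be a random $k$-set, with $\eta n\le k\le n$ and $\mathrm P(R\subset X)\le A^ne^{-\eta\ell|R|}$ for all $R$. There is a multiple $p\in[p_0,2p_0]$ of $2^{-s}$ with the following property. For any forbidden sets of size at most $\Lambda n$, there are an enumeration $x_1,\dots,x_k$ of a possible value of $X$ and a $J$-local rule $\Delta$ such that, with probability at least $1-e^{-c_0n}$ over $\omega$:*

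1. *$|B|\le pk+\tau n$ and $|B\cap\Delta|\le\theta pn+4\tau n$;*
2. *there is $F\subset B\setminus\Delta$, with $|F|\le5\tau n$, such that $(x_i)_{i\in B\setminus(\Delta\cup F)}$ is safe.*

*Proof.* Let $x=(x_1,\dots,x_k)$ list $X$ in a uniformly random order. Let $\lambda$ be independent and uniform on $[\eta\ell/4,\eta\ell/2]$. For $B\subset[k]$, let $q_i(B)$ be $n$ times the conditional probability of the observed value of $x_i$, given $(x_j)_{j\in B,\,j<i}$. Put
$$h_i(B)=\mathbf 1\{q_i(B)>e^{-\lambda}\}.$$
When $h_i(B)=1$, we think of $x_i$ as predictable from $B$.

*Step 1: few items are predictable.* Let $j\le3p_0n$. Given $x_1,\dots,x_j$, let $V$ be the set of items whose conditional probability of being $x_{j+1}$ exceeds $e^{-\eta\ell/2}/n$. It depends only on the set $\{x_1,\dots,x_j\}$, and $|V|\le ne^{\eta\ell/2}$. Put $t=\lceil7p_0n/\eta\rceil$. A union bound over $\{x_1,\dots,x_j\}$ and over the $t$-subsets of $V$ gives
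$$\mathrm P(|X\cap V|\ge t)\le\binom Nj\,e^{t\eta\ell/2+n}A^ne^{-\eta\ell t}\le e^{-p_0n\ell/2+O(n)}.$$
Since $k-j\ge\eta n/2$, exchangeability yields
$$\mathrm Eh_i(B)\le15p_0/\eta^2\qquad\text{whenever }|B|\le3p_0n.\tag{4}$$

*Step 2: a good sampling rate.* Let $B\subset B'$. Condition on $(x_j)_{j\in B',\,j<i}$ and sum over the values of $x_i$. This gives
$$\mathrm P\big(q_i(B')<e^{-\sqrt\ell}q_i(B)\big)\le e^{-\sqrt\ell}.$$
Also, $\lambda$ falls in a given interval of length $\sqrt\ell$ with probability $o(1)$. Therefore $\mathrm P(h_i(B)>h_i(B'))=o(1)$, uniformly in $i,B,B'$.

Let $B_p\subset B_{p'}$ be nested Bernoulli subsamples of rates $p\le p'$, and put $\phi(p)=k^{-1}\sum_i\mathrm Eh_i(B_p)$. Then
$$\frac1k\sum_i\mathrm P\big(h_i(B_p)\ne h_i(B_{p'})\big)=\phi(p')-\phi(p)+o(1).$$
In particular, $\phi$ is nondecreasing up to $o(1)$. Since $0\le\phi\le1$, there is a multiple $p$ of $2^{-s}$ with $[p,p+s2^{-s}]\subset[p_0,2p_0]$ and $\phi(p+s2^{-s})-\phi(p)\le2s2^{-s}/p_0$. Here $s$ is a large constant, chosen in the next step. We fix this $p$.

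*Step 3: a local description.* Flip each bit of $\omega$ independently with probability $2^{-s}$, and call the result $\tilde\omega$. Then $B(\omega)\cup B(\tilde\omega)$ is a Bernoulli subsample of rate at most $p+s2^{-s}$. Compare both $B(\omega)$ and $B(\tilde\omega)$ with this union. It follows that the noise sensitivity of $\omega\mapsto h_i(B(\omega))$, averaged over $i$, $x$ and $\lambda$, is at most $5s2^{-s}/p_0$.

For large $s$, the expected fraction of indices whose noise sensitivity exceeds $2^{-3s/4}$ is thus at most $\tau/16$. Apply Bourgain's theorem, with error $\tau/16$, to the other indices. We obtain Boolean functions $\tilde h_i$ of at most $J$ labels, depending on $(x,\lambda)$, which differ from $h_i(B(\omega))$ at no more than $\tau n/8$ indices on average.

The function $h_i(B(\omega))$ does not depend on $\omega_i$. By (4) and Markov's inequality, the event
$$\mathcal E=\Big\{\#\{i:\tilde h_i(\omega)\ne h_i(B(\omega))\}\le\tau n,\quad\#\{i\in B(\omega):h_i(B(\omega))=1\}\le\theta pn\Big\}$$
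has probability at least $3/4$ over $(x,\lambda,\omega)$.

*Step 4: unpredictable items are rarely forbidden.* For $B_1\subset B'\subset[k]$, scan $B_1$ in increasing order. Reject $i$ if $x_i$ is forbidden by the sequence kept so far, and keep it otherwise. Condition on $(x_j)_{j\in B',\,j<i}$. The probability that $i$ is rejected and $q_i(B')\le e^{-\eta\ell/4}$ is then at most $\Lambda e^{-\eta\ell/4}$.

Call $x$ *regular* if this happens for at most $\tau n$ indices, for every choice of $B_1\subset B'$. The probability that $x$ is not regular is at most $4^n(\Lambda e^{-\eta\ell/4})^{\tau n}$, which tends to $0$. We can therefore fix $(x,\lambda)$ such that $x$ is regular and $\mathrm P_\omega(\mathcal E)\ge1/2$.

*Step 5: exponentially small failure probability.* Call a label *popular* if it enters more than $J/\tau$ of the functions $\tilde h_i$. At most $\tau n$ labels are popular. Fix values for them such that $\mathcal E$ keeps conditional probability at least $1/2$. Let $\Delta(\omega)$ be the set of $i$ with $\tilde h_i=1$ when the popular labels are replaced by these values. This is a $J$-local rule.

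By concentration for the Hamming distance, the following holds except with probability $e^{-\Omega(n)}$. There is $\omega'\in\mathcal E$ that has the fixed popular labels and differs from $\omega$ in at most $\tau^2n/J$ other labels. Put $B=B(\omega)$ and $B'=B(\omega')$. Then $B$ and $B'$ differ in at most $2\tau n$ indices. So do $\Delta(\omega)$ and $\{i:h_i(B')=1\}$. Together with Hoeffding's inequality for $|B|$, this gives the first claim.

The set $B_1=\{i\in B'\cap(B\setminus\Delta):h_i(B')=0\}$ omits at most $4\tau n$ indices of $B\setminus\Delta$. By regularity, scanning it rejects at most $\tau n$ more and leaves a safe sequence. This gives the second claim. ∎

### 4.2. Reweighting a Spread Set

We now fix the constants, in the following order.

- Put $\alpha=\eta^2/48$.
- Choose $p_0$ as in Lemma 3, with $\theta\le\alpha/8$.
- Choose $\tau$ with $9\tau/p_0\le\alpha/4$ and $2p_0^{-4}(5\tau)^\alpha\le e^{-4}$. Lemma 3 then provides $s,J,c_0$.
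- Take $\rho$ so small that $p_0^{-m}e^{-c_0n}\le e^{-m}$.

One more smallness condition on $\rho$ will be imposed in Section 4.3. Constants in $e^{O(m)}$ depend on $\eta$ but not on $\rho$.

A *weight* on a set $X$, with $|X|\le n$, is a real function on its subsets. Identify $X$ with $[k]$ by any enumeration, and put
$$u_{B,\Delta}(R)=p^{-|R|}\,\mathbf 1\{R\subset B,\ |R\cap\Delta|\le\alpha m\}.$$
We call a weight *simple* if it has one of the forms
$$1,\qquad u_{B,\Delta},\qquad u_{B,\Delta}(R)\,\mathbf 1\{|R\cap F|>\alpha m\},\qquad1-\mathrm E_\omega u_{B(\omega),\Delta(\omega)}.$$
Here $p\in[p_0,2p_0]$ is a multiple of $2^{-s}$. In the second and third forms, $B,\Delta,F$ are arbitrary subsets. In the fourth, $\Delta$ is a $J$-local rule. There are $e^{O(n\log n)}$ simple weights on $X$.

Let $R$ be a uniform $m$-subset of an $n$-set containing $X$, and put $\|w\|_4^4=\mathrm E\,w(R\cap X)^4$. Let $[w]$ be the infimum of $\sum_j|c_j|\,\|w_j\|_4$ over all representations $w=\sum_jc_jw_j$ by simple weights. We call $w$ *admissible* if $[1-w]\le e^{-\alpha m/10}$. Admissible weights form a convex set containing $1$. Each weight defines a linear form on $\mathcal F$,
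$$\gamma_X^w(\xi)=\sum_{R\subset X}w(R)\,\rho^{|R|/2}\,\partial_R\xi_{|R|}.$$

**Lemma 4 (The mean of a spread set is small).** *With high probability, the following holds for every spread random set $X$ of size between $\eta n$ and $n$. One can choose an admissible weight $w(X)$ for each value of $X$ so that*
$$\big\|\mathrm E\,\gamma_X^{w(X)}\big\|\le e^{O(m)}\rho^{-3\alpha m}.$$

*Proof.* We work on $\mathcal G$ and on the event of Lemma 1(2), with $\beta=\rho$. The attainable means form a convex set. By separation, it suffices to choose the weights separately for each unit vector $\xi$ and to bound the mean at $\xi$.

Call a value of $X$ *exceptional* if no admissible weight satisfies $|\gamma_X^w(\xi)|\le e^{C_1m}\rho^{-3\alpha m}$, where $C_1=C_1(\eta)$ is large. By (1), we always have $|\gamma_X^1(\xi)|\le A^n$, with $A=e(1+3/\rho)$. It is thus enough to show that exceptional values have probability at most $A^{-n}$.

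Suppose not. Conditioned on being exceptional, $X$ satisfies the hypothesis of Lemma 3. Take the rate $p$ given by that lemma, and put $z=\sqrt\rho/p$. For a sequence $\mathbf y$, let
$$\zeta(\mathbf y)=\prod_j(I+z\partial_{y_j})\,\xi,$$
and forbid the items that are bad for $(\zeta(\mathbf y),z\zeta(\mathbf y))$. There are fewer than $\Lambda n$ of them. A safe sequence of length at most $n$ satisfies
$$|\zeta(\mathbf y)|_\rho^2\le(1+\rho)^n(1+z^2)^ne^{2\rho n}=e^{O(m)}.\tag{5}$$
Lemma 3 provides an exceptional value $X=\{x_1,\dots,x_k\}$ and a rule $\Delta$. Let $\mathcal O$ be the event that its two conclusions hold, and define
$$w(R)=\mathrm E_\omega\big[\mathbf 1_{\mathcal O}\,u_{B,\Delta}(R)\,\mathbf 1\{|R\cap F|\le\alpha m\}\big].$$
We show that this weight contradicts the exceptionality of $X$.

*The weight is admissible.* Put $v=1-\mathrm E_\omega u_{B,\Delta}$. Then
$$1-w=v+\mathrm E_\omega[\mathbf 1_{\mathcal O^c}u_{B,\Delta}]+\mathrm E_\omega\big[\mathbf 1_{\mathcal O}\,u_{B,\Delta}\,\mathbf 1\{|R\cap F|>\alpha m\}\big].$$
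The second term has seminorm at most $p_0^{-m}e^{-c_0n}\le e^{-m}$. The third has seminorm at most $p_0^{-m}(2^m(5\tau)^{\alpha m})^{1/4}\le e^{-m}$.

Since $\mathrm P_\omega(R\subset B)=p^{|R|}$, we have
$$v(R)=\mathrm E_\omega\big[p^{-|R|}\mathbf 1\{R\subset B,\ |R\cap\Delta|>\alpha m\}\big]\in[0,1].$$
Set $a_i=1$ outside $X$. Inside $X$, set $a_i=0$ off $B$, $a_i=1/p$ on $B\setminus\Delta$, and $a_i=e/p$ on $B\cap\Delta$. On $\mathcal O$, the average of these $n$ numbers is at most $1+2\theta+9\tau/p\le1+\alpha/2$. Maclaurin's inequality gives $\mathrm E_R\prod_{i\in R}a_i\le e^{\alpha m/2}$ for a uniform $m$-subset $R$. By Markov's inequality,
$$\|v\|_4^4\le\mathrm E_R\,v(R\cap X)\le e^{-\alpha m/2}+e^{-m}.$$
Thus $[1-w]\le4e^{-\alpha m/8}$, and $w$ is admissible for large $n$.

*The value is small.* For $\omega\in\mathcal O$, let $\mathbf y$ be the safe sequence indexed by $B\setminus(\Delta\cup F)$. Since contractions commute, the contribution of $\omega$ to $\gamma_X^w(\xi)$ is the component in $\mathcal F_0$ of
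$$\sum_{R'}z^{|R'|}\,\partial_{R'}\zeta(\mathbf y).$$
The sum is over the sets $R'\subset(B\cap\Delta)\cup F$ with at most $\alpha m$ elements in each of the two parts. We use (1), (5) and $\binom nj\le e^{\rho n}\rho^{-j}$. The contribution is then at most
$$e^{O(m)}\sum_{j\le2\alpha m}\binom nj(3z/\rho)^j\le e^{O(m)}\rho^{-3\alpha m}$$
in modulus. This is the required contradiction if $C_1$ is large enough. ∎

### 4.3. Two Independent Spread Sets

**Proposition 3 (Spread products are not correlated with $\Psi$).** *For every $\eta\in(0,1/2)$ there are $\rho,c>0$ such that the following holds with high probability. Let $C$ be a fixed set, and let $X,X'$ be independent spread sets of sizes at least $\eta n$. Suppose that $C,X,X'$ are almost surely disjoint, with total size $n$. Then*
$$\big|\mathrm E\,\Psi(C\cup X\cup X')\big|\le e^{-cn}.$$

*Proof.* To a term $(R,\sigma,\sigma')$ of (2), associate the set
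$$L=\sigma(R\cap X)\cap\sigma'(R\cap X').$$
Let $\Psi^+$ be the sum of the terms with $|L|\ge\eta^2m/2$. For a uniformly random term, $|R\cap X|$ and $|R\cap X'|$ are hypergeometric with means at least $\eta m$. Given these sizes, $|L|$ is hypergeometric with mean $|R\cap X|\,|R\cap X'|/m$. Hoeffding's inequality gives $\|\Psi-\Psi^+\|_2\le e^{-c_1m}$, with $c_1=c_1(\eta)>0$.

Let $\Psi^+_{w,w'}$ be obtained by multiplying each term of $\Psi^+$ by $w(R\cap X)w'(R\cap X')$. The Cauchy–Schwarz inequality gives $\|\Psi^+_{w,w'}\|_2\le\|w\|_4\|w'\|_4$. These polynomials, and $\Psi-\Psi^+$, are alternating in each of $C,X,X'$.

Apply Lemma 2, with $\delta$ small compared with $\rho\min(c_1,\alpha)$, to all disjoint triples of sets and all pairs of simple weights. By bilinearity, $|\Psi^+_{w,w'}|\le e^{\delta n}[w][w']$ whenever both seminorms are finite. Now
$$\Psi^+-\Psi^+_{w,w'}=\Psi^+_{1-w,1}+\Psi^+_{w,1-w'}.$$
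So with high probability,
$$|\Psi-\Psi^+_{w,w'}|\le e^{-c_2n}\tag{6}$$
for all triples and all admissible $w,w'$, where $c_2>0$.

Next we write $\Psi^+_{w,w'}=(\gamma_X^w\otimes\gamma_{X'}^{w'})(\Theta)$, with a tensor $\Theta\in\mathcal F\otimes\mathcal F$ that depends only on the vectors in $C$. Its component in $\mathcal F_a\otimes\mathcal F_b$ is obtained from $\Psi^+$ as follows. Leave open the row and column indices of $a$ elements of $X$ and $b$ elements of $X'$, sum over $R\cap C$ and its indices, and multiply by $\rho^{-(a+b)/2}$.

Write $\Theta=\sum_L\Theta^L$ according to the value of $L$. Each $\Theta^L$ is a polynomial that is alternating in $C$. For a given $R$ there are $(n)_m\,m!$ pairs $(\sigma,\sigma')$, and all sets $L$ of a given size play the same role. Therefore
$$\|\Theta^L\|_2^2\le\binom n{|L|}^{-1}\sum_{a+b\le m}\rho^{-a-b}\binom n{m-a-b}\binom nm^{-1}\le e^{O(m)}\rho^{|L|}.$$
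We used $\binom nj^{-1}\le\rho^j$ for $j\le m$, and $\binom nj\le e^{\rho n}\rho^{-j}$. By Lemma 2, with high probability,
$$\|\Theta^L\|\le e^{O(m)}\rho^{\eta^2m/4}\qquad\text{for all }C\text{ and }L.$$

Let $\gamma,\gamma'$ be linear forms on $\mathcal F$, viewed as arrays. Let $\gamma_L$ be the restriction of $\gamma$ to entries of degree at most $m$ whose row indices contain $L$. Define $\gamma'_L$ in the same way with column indices. Each entry is counted at most $2^m$ times, so
$$|(\gamma\otimes\gamma')(\Theta)|\le\sum_L\|\Theta^L\|\,\|\gamma_L\|\,\|\gamma'_L\|\le e^{O(m)}\rho^{\eta^2m/4}\|\gamma\|\,\|\gamma'\|.$$

Choose $w(X)$ and $w'(X')$ by Lemma 4. Since $X$ and $X'$ are independent, the mean of $\Psi^+_{w,w'}$ is obtained by applying the two mean linear forms to $\Theta$. Hence
$$\big|\mathrm E\,\Psi^+_{w(X),w'(X')}\big|\le e^{O(m)}\rho^{(\eta^2/4-6\alpha)m}=e^{O(m)}\rho^{\eta^2m/8}.$$
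The constant in $O(m)$ does not depend on $\rho$, so the right-hand side is at most $e^{-m}$ for small $\rho$. Together with (6), this proves the proposition. ∎

## 5. The Lower Bound and Its Consequences

### 5.1. Mixtures of Product Laws

Consider three independent and almost surely disjoint random sets of deterministic sizes, possibly zero, that add up to $n$. We call the law of their union a *$b$-product* if each size is at most $b$.

**Theorem 2 (Mixtures of products).** *Fix $\varepsilon\in(0,1)$. With high probability, the following holds for every $b$. If a mixture $\nu$ of $M$ $b$-products satisfies $\|\nu-\mu\|_{\mathrm{TV}}\le e^{-\varepsilon n}$, then $\log M\ge(n-b-\varepsilon n)\ell$.*

*Proof.* Put $\eta=\varepsilon/6$, and take $\rho$ from Proposition 3. We work on the events of Propositions 2 and 3. By Lemma 2, we may also assume that $|\Psi(U)|\le e^{\varepsilon n/2}$ for all $U$. Suppose that $\log M<(n-b-\varepsilon n)\ell$.

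Let $\pi$ be the law of one of the factors. Start with its whole support $\mathcal S$. While $\pi(\mathcal S)\ge e^{-n}$, choose a maximal set $C$ such that
$$\pi\{S\in\mathcal S:S\supset C\}\ge e^{-\eta\ell|C|}\,\pi(\mathcal S),$$
and remove these sets $S$ from $\mathcal S$ as one piece. The empty set satisfies the inequality, so $C$ exists. By maximality, $S\setminus C$ is spread under the conditional law on the piece. Each piece has mass at least $e^{-n-\eta n\ell}$, so there are at most $e^{n+\eta n\ell}$ pieces.

Apply this to every factor. Apart from mass at most $3e^{-n}$, the law $\nu$ becomes a mixture of at most $Me^{3n+3\eta n\ell}$ laws of sets $C\cup X_1\cup X_2\cup X_3$. Here $C$ is fixed, and the $X_i$ are independent spread sets of sizes at most $b$.

Call such a component *thin* if at most one $X_i$ has size at least $\eta n$. A thin component is supported on at most $e^{(b+2\eta n)\ell+3n}$ sets. By Proposition 2, the union of these supports has $\mu$-mass at most
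$$Me^{(b+5\eta n-n)\ell+O(n)}\le e^{-\eta n\ell+O(n)}\le e^{-n}.$$
The thin components therefore have total $\nu$-mass at most $e^{-n}+e^{-\varepsilon n}$.

In any other component,, two of the $X_i$ have size at least $\eta n$. Merge the third with one of them. The union is spread, because independent and almost surely disjoint sets lie in disjoint parts of $\mathcal Y$. Proposition 3 bounds the mean of $\Psi$ on this component by $e^{-cn}$.

Summing over the components gives
$$\Big|\sum_U\nu(U)\Psi(U)\Big|\le e^{-cn}+5e^{-\varepsilon n/2}.$$
Replacing $\nu$ by $\mu$ changes the sum by at most $2e^{-\varepsilon n/2}$. This contradicts Proposition 2. ∎

*Proof of Theorem 1.* Given $W_k$, the sets $\{y_1,\dots,y_k\}$ and $\{y_{k+1},\dots,y_n\}$ are independent and disjoint. The output law is therefore a mixture of $M_k$ $b$-products with $b=\max(k,n-k)$. Apply Theorem 2; the statement is trivial for $\varepsilon\ge1$. ∎

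### 5.2. Nonnegative Rank and Monotone Circuits

Write $K=VV^*$, where $V$ is an $N\times n$ matrix. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices whose sum is that matrix.

**Corollary 1 (Joint law of the two halves).** *Consider the matrix $(\mu(A\cup B))_{A,B}$, where $A$ runs over the subsets of $\{1,\dots,\lfloor N/2\rfloor\}$ and $B$ over the subsets of its complement. Its rank is at most $4^n$. With high probability, its nonnegative rank is $\binom Nn^{1/2+o(1)}$.*

*Proof.* We have $\mu(A\cup B)=|\det V_{A\cup B}|^2$ when $|A|+|B|=n$, and $0$ otherwise. Laplace expansion shows that the block with $|A|=k$ has rank at most $\binom nk^2$, and these numbers add up to at most $4^n$. Every nonzero entry lies in a row or a column indexed by a set of size at most $n/2$. This gives the upper bound on the nonnegative rank.

For the lower bound, note that $|A|$ and $|B|$ are constant on the support of each nonnegative rank-one term. Discard the terms with $\big||A|-n/2\big|>\eta n$. The mean of $\mu$ over the kernel is uniform on $n$-sets, by symmetry. The Hoeffding and Markov inequalities therefore show that the discarded mass is at most $e^{-\eta^2n}$ with high probability. Normalize what remains and apply Theorem 2 with $b=n/2+\eta n$ and $\varepsilon=\eta^2$. Then let $\eta$ tend to $0$. ∎

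A monotone circuit builds a polynomial from variables and nonnegative constants by binary sums and products. We count only the products of two nonconstant polynomials.

**Corollary 2 (Generating polynomial).** *With high probability, the least number of products in a monotone circuit for*
$$\det\big(V^*\operatorname{diag}(x_1,\dots,x_N)V\big)=\sum_U\mu(U)\prod_{i\in U}x_i$$
*is $\binom Nn^{1/2+o(1)}$.*

*Proof.* For the upper bound, compute all multilinear monomials of degree at most $\lceil n/2\rceil$. Then group the terms by their first $\lfloor n/2\rfloor$ variables, using one more product for each group.

For the lower bound we use a standard decomposition, which goes back to Hyafil [11]. There is no cancellation, so every gate that contributes to the output is homogeneous and multilinear. The first such gate of degree greater than $n/2$ is a product $P_1P_2$, with both degrees at most $n/2$. By its degree, the output depends affinely on this gate. It therefore equals $P_1P_2P_3+P'$, where $P_3$ has nonnegative coefficients and degree less than $n/2$, and $P'$ is computed by setting the gate to zero.

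After normalization, the coefficients of $P_1P_2P_3$ form an $(n/2)$-product. Repeating the argument on $P'$ writes $\mu$ as a mixture of such laws, with at most one for each product gate. Theorem 2 concludes the proof. ∎

## 6. Discussion

For a typical projection kernel, the optimal memory after $k$ points is $(\min(k,n-k)+o(n))\log_2(N/n)$ bits. Keeping the accepted set, as the spectral and sequential thinning algorithms do, is optimal at leading order until half of the points have been drawn. After that, it is optimal to draw the rest in advance and store it.

The running time of sequential thinning depends strongly on whether $1$ is an eigenvalue of the kernel [14]. The memory bound for exact sampling does not. For $0<\lambda<1$, the DPP with kernel $\lambda K$, conditioned on having $n$ points, has law $\mu$. Given the state after $k$ points, this conditioning concerns only the future, so Theorem 2 gives the same lower bound on $M_k$.

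Our proof has three limitations. It counts the possible states and does not bound their average description length. It requires an exponentially small error, because $\Psi$ is only known to be bounded by $e^{o(n)}$, and it does not give the exponent $1/2$ for a constant error. Finally, it uses the orthonormality of the entries of $g_ig_i^*-I$, so it covers complex kernels and not real ones.

## Appendix A. Concentration and Junta Theorems

We use the following published results.

*Matrix Hoeffding inequality* [20, Theorem 1.3]. Let $X_1,\dots,X_r$ be independent centered Hermitian matrices of dimension $d$, with $\|X_i\|\le L$. Then $\mathbb P(\lambda_{\max}(\sum_iX_i)\ge t)\le d\,e^{-t^2/(8rL^2)}$.

*Gaussian concentration* [15]. An $L$-Lipschitz real function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $e^{-t^2/(2L^2)}$.

*Hamming concentration* [19, Proposition 2.1.1]. For a product measure on $k$ coordinates and an event $\mathcal E$, the Hamming distance to $\mathcal E$ is at least $t$ with probability at most $e^{-t^2/k}/\mathbb P(\mathcal E)$.

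*Hoeffding's inequality* [9]. A binomial or hypergeometric variable with at most $m$ draws deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-2t^2/m}$.

*Bourgain's junta theorem* [3]; see also [13, Section 4]. The noise sensitivity at rate $\delta$ of a Boolean function of independent fair bits is the probability that its value changes when each bit is flipped independently with probability $\delta$. For every $\tau>0$ and every sufficiently small $\delta>0$, there is $J=J(\tau,\delta)$ with the following property. Any Boolean function with noise sensitivity at most $\delta^{3/4}$ at rate $\delta$ agrees with a Boolean function of at most $J$ bits, outside an event of probability at most $\tau$.
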